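\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\f}{\tilde f}
\newcommand{\sigtot}{\sigma_{\mathrm{tot}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Optimal Trade-off between Storage and Computation\\ for Infinite Datasets with Finite Sum Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each of $n$ training examples is randomly perturbed, the S-MISO algorithm removes the variance caused by sampling examples, but it stores $n$ vectors. We determine what can be done with less memory by any algorithm that sees one gradient per random sample. Let $\kappa$ be the condition number, and let $N=\kappa+\sigma_p^2/(\mu\epsilon)$ be the cost of reaching accuracy $\epsilon$ on a single perturbed example. In high dimension $d$ and with $md$ bits of memory, the optimal number of samples is $n+N+n\sqrt{\min\{\kappa,N/m\}}$, up to logarithmic factors. The storage needed to match S-MISO therefore depends on the target accuracy, and can be as large as its whole table. The lower bound holds for arbitrary algorithms. The upper bound comes from a new method that turns the error of a sketched table into thermal noise, which provably does not accumulate under momentum.
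\end{abstract}

\section{Introduction}

Training with data augmentation or Dropout leads to objectives of the form
\begin{equation}\label{eq:obj}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\}\qquad\text{with}\qquad f_i(x)=\E_\rho[\f_i(x,\rho)],
\end{equation}
where $\rho$ is a random perturbation. Stochastic gradient descent (SGD) pays for the total gradient variance $\sigtot^2$, which comes from both $i$ and $\rho$. Bietti and Mairal~\cite{bm} showed that their S-MISO algorithm pays only for the part $\sigma_p^2$ that comes from $\rho$. The two methods read the same stream: one gradient per iteration, for a random index and a fresh perturbation. However, S-MISO keeps one vector per example. Its authors identify this as the main limitation of the method and ask whether storage can be traded for computation.

We answer this question for all algorithms that read this stream. In high dimension, we find the optimal number of samples as a function of the memory, up to logarithmic factors. When the perturbations are the bottleneck, the best error after $T$ samples with room for $m$ vectors is
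\begin{equation}\label{eq:headline}
\frac{\sigma_p^2}{\mu T}\Big(1+\frac{n^2}{mT}\Big).
\end{equation}
In this regime, the rate of S-MISO is attainable exactly when \emph{storage times computation exceeds $n^2$}. This cost comes from the perturbations, and it does not involve the condition number.

\paragraph{Related work.}
Small memory suffices under stronger access to the data. Kulunchakov and Mairal~\cite{km} adapt SVRG~\cite{svrg} to~\eqref{eq:obj} with $O(n+d)$ memory, by evaluating two gradients of each sampled example and replaying old perturbations. Our lower bound shows that such a method cannot work with the stream of SGD alone. Zheng and Kwok~\cite{zk} reduce the storage for linear models, and Gower et al.~\cite{jac} sketch the gradient table of an unperturbed sum. The role of the indices is studied in~\cite{arj,adjl}. For $n=1$, the optimality of SGD and the effect of mini-batches are treated in~\cite{ws21}. Known memory lower bounds concern nonsmooth optimization~\cite{mssv,mns} or regression~\cite{ssv} at high accuracy, where the algorithms to beat use about $d^2$ bits. They do not apply to dimension-free rates such as~\eqref{eq:headline}.

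Our proofs borrow from several sources. The hard function is Nesterov's chain~\cite{nest}, with a random rotation and flat regions as in~\cite{ws16}. Controlling Fisher information by a number of bits follows~\cite{bho}, and Lemma~\ref{lem:block} was inspired by the one-way bound for estimating correlations in~\cite{hlps}. The algorithm uses Hamiltonian dynamics~\cite{fw,wang}, and the virial inequality in our analysis is a version of~\cite[Lemma~2]{wang}. It also uses delayed correction of compression errors~\cite{sk}, friction matched to gradient noise~\cite{sghmc}, and momentum-conserving thermostats~\cite{lowe}.

\paragraph{Paper organization.}
Section~\ref{sec:alg} states the trade-off and describes the algorithm, which is analyzed in Section~\ref{sec:conv}. Section~\ref{sec:lower} gives the lower bound. Proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{The Trade-off and the Thermostat Algorithm}\label{sec:alg}

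Let $n\geq2$, let $x^*$ minimize $f$, and write $f^*=f(x^*)$. Given an accuracy $\epsilon$, we assume:
\begin{itemize}
\item (A1) \textbf{global strong convexity}: $f$ is $\mu$-strongly convex;
\item (A2) \textbf{smoothness}: every $\f_i(\cdot,\rho)$ is convex and $L$-smooth;
\item (A3) \textbf{perturbation variance}: $\E_{i,\rho}\|\nabla\f_i(x^*,\rho)-\nabla f_i(x^*)\|^2\le\sigma_p^2$;
\item (A4) \textbf{range}: $f(0)-f^*\le B\epsilon$ and $\sigtot^2:=\E_{i,\rho}\|\nabla\f_i(x^*,\rho)\|^2\le B\mu\epsilon$.
\end{itemize}
The first three form the setting of~\cite{bm}. The last one is needed to count bits. We set
\[
\kappa=\frac L\mu,\qquad N=\kappa+\frac{\sigma_p^2}{\mu\epsilon},\qquad\Lambda=\log(dB).
\]
The letters $c$ and $C$ denote positive absolute constants, and a tilde on $O$ or $\Theta$ hides powers of $\Lambda$.

\paragraph{Algorithms with bounded memory.}
An algorithm has a state of $S=md$ bits. It also has free access to the parameters above, to the iteration counter, and to a read-only random tape. At iteration $t$, it receives a uniform index $i_t$, chooses a point $x_t$, and receives the reply $\nabla\f_{i_t}(x_t,\rho_t)$. The pairs $(i_t,\rho_t)$ are independent. It then updates its state by an arbitrary measurable rule. The output is a function of the last state and the tape. Let $T^*(m)$ be the least number of iterations with which some algorithm finds, on every problem satisfying (A1)--(A4), a point with $f(x)-f^*\le\epsilon$ with probability at least $2/3$.

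\paragraph{Complexity results.}
Our main result combines Theorems~\ref{thm:upper} and~\ref{thm:lower} below.

\begin{theorem}[Optimal trade-off]\label{thm:main}
There is an absolute constant $C_0$ such that, if
\begin{equation}\label{eq:regime}
d\geq(nN\Lambda)^{C_0},\qquad B\geq C_0nN,\qquad m\geq C_0\Lambda,
\end{equation}
then
\[
T^*(m)=\tilde\Theta\Big(n+N+n\sqrt{\min\{\kappa,\,N/m\}}\Big).
\]
\end{theorem}

\begin{table}[t]
\caption{Memory and iteration complexity for~\eqref{eq:obj}, up to logarithmic factors.}\label{tab}
\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
Method & Memory (vectors) & Iteration complexity\\\hline
SGD & $1$ & $\kappa+\sigtot^2/(\mu\epsilon)$\\
S-MISO~\cite{bm} & $n$ & $n+N$\\
Accelerated batch method & $1$ & $N+n\sqrt\kappa$\\\hline
Thermostat algorithm (Theorem~\ref{thm:upper}) & $m$ & $n+N+n\sqrt{N/m}$\\
Lower bound (Theorem~\ref{thm:lower}) & $m$ & $n+N+n\sqrt{\min\{\kappa,N/m\}}$\\\hline
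\end{tabular}
\end{table}

Table~\ref{tab} compares this with earlier methods. Up to logarithmic factors, the theorem has three consequences.
\begin{itemize}
\item Unless the batch method already matches S-MISO, the memory needed to match it is $\min\{N,n^2/N\}$ vectors.
\item For the usual regularization $\kappa\approx n$ and accuracy $\epsilon\approx\sigma_p^2/(\mu n)$, the complexity is $n\sqrt{n/m}$ for $m\le n$. The whole table is then needed, and dividing it by $r$ multiplies the number of samples by $\sqrt r$.
\item When $\max\{\kappa,m\}\le\sigma_p^2/(\mu\epsilon)\le m\kappa$, solving for $\epsilon$ gives~\eqref{eq:headline}.
\end{itemize}

\paragraph{Idea of the algorithm.}
Keeping $m$ rows of the table wastes all but a fraction $m/n$ of the samples. Keeping a sketch of every row multiplies the variance by $n/m$. Both suggest a cost of $nN/m$. To obtain $n\sqrt{N/m}$, we use two facts. The \emph{sum} of the gradient estimates of an epoch can be computed exactly once the epoch is over. Moreover, a sketch can be decoded so that its error is isotropic and Gaussian. We let this error play the role of collisions with a gas at a fixed temperature, and we use the exact sum to conserve the total momentum. The iterate then warms up to the temperature of the gas and no further, whatever the number of epochs.

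\paragraph{Stages.}
A \emph{sweep} at $x$ queries $x$ until every index has appeared, and averages the first reply for each index. The algorithm works in stages. A stage starts from an anchor $\tilde x$ with $f(\tilde x)-f^*\le D$, where $D\geq\epsilon$, and aims to halve this bound. Initially $\tilde x=0$ and $D=B\epsilon$. Given an even sketch size $k$, the parameters of a stage are
\begin{equation}\label{eq:params}
\delta=\frac1{1500\Lambda},\qquad\vartheta=\frac{c\,\delta D}{d\Lambda},\qquad H=\Big\lceil C\Lambda\big(N+\sqrt{nNd/k}\big)\Big\rceil,\qquad\eta=\frac{40}{H\sqrt\mu},
\end{equation}
where $c$ is chosen small and then $C$ large. The stage first computes the average $\bar g$ of $\lceil CN/(n\delta)\rceil$ sweeps at $\tilde x$. It then chains $\lceil C\log(1/\delta)\rceil$ runs of Algorithm~\ref{alg}, starting from $\tilde x$. The last output is the next anchor.

\paragraph{Tickets and decoding.}
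A \emph{ticket} consists of a uniform index and two independent $k\times d$ standard Gaussian matrices $A,A'$, all read from the tape. An epoch uses $n+1$ independent tickets and makes two passes over them. Let $\nu$ be the largest number of tickets that share an index. During a pass, a reply with index $i$ draws a uniform label in $\{1,\ldots,\nu\}$. It \emph{serves} the ticket that has this rank among those with index $i$, if that ticket exists and has not yet been served in the pass. Other replies are ignored. Tickets are thus served in a uniformly random order, and a pass takes $O(n\log^2n)$ iterations in expectation.

For $y\in\R^k$, let $y^\perp=(y_2,-y_1,y_4,-y_3,\ldots)$. With a fresh $Z\sim\cN(0,I_d)$, define
\[
\mathrm{Dec}_A(y,s^2)=\frac1kA^\top(y+y^\perp)+\max\Big\{s^2-\frac{2\|y\|^2}{k^2},\frac{s^2}2\Big\}^{1/2}Z .
\]

\begin{algorithm}[t]
\caption{One run of the thermostat algorithm}\label{alg}
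\begin{algorithmic}
\STATE {\bfseries Input:} $x_{\rm in}$, $\tilde x$, $\bar g$. Draw $x\sim\cN(x_{\rm in},\frac\vartheta LI)$ and $p_0\sim\cN(0,3\vartheta I)$.
\FOR{each epoch}
\STATE Draw $v\sim\cN(\frac{p_0}3,\frac{2\vartheta}3I)$, and set $u_0=(p_0-v)/2$ and $J=0$.
\STATE Let $\omega_1,\ldots,\omega_n$ be independent $\cN(0,\frac{n\vartheta}2I)$ vectors from the tape, minus their mean.
\STATE First pass: serve $n+1$ new tickets at $\tilde x$. Store $A\tilde Y,A'\tilde Y$ for each reply $\tilde Y$, and $\Sigma=-\sum\tilde Y$.
\FOR{each step of the second pass}
\STATE $x\leftarrow x+\eta v+\cN(0,\frac{\vartheta}{LH}I)$.
\STATE Serve one ticket at $x$, with reply $Y$, and set $\Sigma\leftarrow\Sigma+Y+\bar g$.
\STATE From the sketches of this ticket, compute $Ag$ and $A'g$, where $g=Y-\tilde Y+\bar g$.
\STATE $j=1+\lceil8n\eta^2\|A'g\|^2/(k^2\vartheta)-U\rceil$ with $U$ uniform in $(0,1)$. If $J+j>n$, leave this loop.
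\STATE With $\alpha=j/n$, $\ \bar\omega=\frac1j\sum_{l=J+1}^{J+j}\omega_l\ $ and $\ \hat g=\mathrm{Dec}_A\big((1-\alpha)Ag,\,2\alpha\vartheta/\eta^2\big)$, update
\begin{equation}\label{eq:vupdate}
v\leftarrow\frac{(1-\alpha)v+2\alpha(u_0+\bar\omega)-\eta\hat g}{1+\alpha},\qquad J\leftarrow J+j.
\end{equation}
\ENDFOR
\STATE Serve the remaining tickets at $\tilde x$, add their replies to $\Sigma$, and set $p_0\leftarrow p_0-\eta\Sigma+\cN(0,\frac\vartheta HI)$.
\ENDFOR
\STATE {\bfseries Output:} stop after a total number of steps uniform in $\{1,\ldots,H-1\}$, and return $x$.
\end{algorithmic}
\end{algorithm}

\paragraph{Memory requirements.}
The algorithm stores $O(nk+d)$ numbers, and we show that $O(\Lambda)$ bits per number suffice. We therefore take $k$ of order $md/(n\Lambda)$.

\paragraph{Limitations.}
Theorem~\ref{thm:main} counts gradient evaluations and writable memory. It does not charge for the dense sketches or for the tape that holds them, and we make no claim of practical speed. Both bounds require a large dimension. The hard problems use perturbations, so the lower bound is not a statement about unperturbed finite sums. Finally, $\sigtot$ is treated as in S-MISO, whose rate does not depend on it polynomially. When $\sigma_p^2/(\mu\epsilon)\geq\kappa$, our hard problems have $\sigtot^2=O(1+n/m)\sigma_p^2$, and we leave open the exact complexity for smaller ratios.

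\section{Convergence Analysis of the Thermostat Algorithm}\label{sec:conv}

The first lemma shows that a decoded sketch is nearly a Gaussian measurement.

\begin{lemma}[Gaussian decoding]\label{lem:dec}
For fixed $g\in\R^d$ and $s>0$ with $s^2\geq8\|g\|^2/k$, the law of $\mathrm{Dec}_A(Ag,s^2)$ is within total variation distance $C/\sqrt k$ of $\cN(g,s^2I)$.
\end{lemma}

We call \emph{ideal} the version of the algorithm that uses exact arithmetic and draws $\hat g$ from $\cN((1-\alpha)g,2\alpha\vartheta\eta^{-2}I)$. Fix a stage, let $e=\bar g-\nabla f(\tilde x)$, and let $F$ be the function $f+\langle e,\cdot\rangle$ minus its minimum. For a fresh ticket, the vector $g$ is an unbiased estimate of $\nabla F(x)$.

\paragraph{Relationship with a gas.}
Consider a particle of mass $1$, with position $x$ and velocity $v$, and $2n$ molecules of mass $1/n$, with velocities $w_l$. Let $X=(x,v,w_1,\ldots,w_{2n})$, let $u$ be the mean of the $w_l$, and let $p=v+2u$ be the total momentum. Define
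\[
E=F(x)+\tfrac12\|v\|^2+\|u\|^2,\qquad\mathcal H=E+\frac1{2n}\sum_l\|w_l-u\|^2,\qquad\pi\propto e^{-\mathcal H/\vartheta}.
\]
Start with $x\sim\cN(x_{\rm in},\frac\vartheta LI)$, independent velocities drawn from $\pi$, and $J=0$. One step of the \emph{gas} does the following.
\begin{enumerate}
\item Update $x$ as in Algorithm~\ref{alg}. Obtain $g$ and $j$ from a fresh ticket, and set $v\leftarrow v-\eta g$.
\item If $J+j\le n$, \emph{collide}. Let $\bar w$ be the mean of $w_{J+1},\ldots,w_{J+j}$ and $\alpha=j/n$. Add $\frac{2\alpha}{1+\alpha}(\bar w-v)$ to $v$, subtract $\frac2{1+\alpha}(\bar w-v)$ from each of these $w_l$ (using the old $v$), and increase $J$ by $j$.
\item Otherwise, \emph{refresh}. Add a noise $\zeta$ to $v$, redraw all velocities from $\pi$ conditionally on $p$, and set $J=0$. If $r$ steps were taken since the last refresh, $\zeta$ is the sum of an $\cN(0,\frac\vartheta HI)$ vector and $n+1-r$ independent copies of $\eta(\nabla\f_i(\tilde x,\rho)-\nabla\f_i(\tilde x,\rho'))$.
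\end{enumerate}

\begin{lemma}[Simulation of the gas]\label{lem:sim}
Up to its stopping time, the positions of an ideal run and the steps at which its epochs end have the same law as the positions and refresh times of the gas.
\end{lemma}

Our Lyapunov function is the free energy $\Phi_t=\vartheta\,\KL(\mathrm{law}(X_t)\,\|\,\pi)$. Collisions preserve $\pi$, so the sketching noise does not appear in the recursion on $\Phi_t$. The sketch size only affects the number of refreshes.

\begin{proposition}[Contraction of one run]\label{prop:run}
Suppose that $f(\tilde x)-f^*\le D$, $\|e\|^2\le\mu D/200$ and $H\le d$. Let $Q$ be the number of refreshes in $H$ steps of the gas. Then
\[
\frac1{H-1}\sum_{t=1}^{H-1}\E F(x_t)\le\frac89\big(F(x_{\rm in})+\delta D\big),\qquad\E Q\le\frac{CH}n\Big(1+\frac{F(x_{\rm in})}D\Big).
\]
\end{proposition}

\begin{theorem}[Upper bound]\label{thm:upper}
Under~\eqref{eq:regime}, $T^*(m)=\tilde O(n+N+n\sqrt{N/m})$ and $T^*(m)=\tilde O(N+n\sqrt\kappa)$.
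\end{theorem}

\section{Lower Bound for Algorithms with Bounded Memory}\label{sec:lower}

The letters $k,u,w,J,e$ have a new meaning in this section and in Appendix~\ref{app:lower}. All examples will share one function, and example $i$ will add to its gradient a large offset proportional to
\begin{equation}\label{eq:offsets}
b_i=b_i'-\frac1n\sum_jb_j',\qquad b_i'\sim\cN(0,\beta^2I_d)\text{ independent}.
\end{equation}
The offsets cancel in $f$. Without them, an algorithm could average $n$ noisy replies. The next lemma shows that with them, $n$ consecutive replies are worth only about $S/d$ replies, whatever was learned before. We write $\|\cdot\|_{L^q}$ for the $L^q$ norm of a random variable or of the length of a random vector.

\begin{lemma}[Information in $n$ samples]\label{lem:block}
Let $2\le n\le d\le S$ and $\beta^2\geq nd/S$. Let $M_0\in\{0,1\}^S$ depend arbitrarily on $b$. For $t\le n$, let $i_t$ be uniform and $Z_t\sim\cN(0,I_d)$, all independent of each other and of $(b,M_0)$. Let $M_t\in\{0,1\}^S$ be a function of $(M_{t-1},i_t,b_{i_t}+Z_t)$. Let $a_{t,i}\in\R$ be functions of $M_{t-1}$, and let $\phi\in\R^d$ be a function of $M_n$. If $a^*:=\max_{t,i}|a_{t,i}|\le S$ and $\|\phi\|\le S$, then
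\[
\E\Big\langle\phi,\sum_{t=1}^na_{t,i_t}Z_t\Big\rangle\le C\sqrt{S\log S}\;\|\phi\|_{L^2}\|a^*\|_{L^2}+C .
\]
\end{lemma}

For comparison, the Cauchy--Schwarz inequality gives $\sqrt{nd}$ in place of $\sqrt{S\log S}$.

\paragraph{The hard function.}
Let $K\geq1000$ be an integer, $\gamma=K^{-2}$ and $\tau=K^{-3}$. Draw orthonormal vectors $u_1,\ldots,u_K\in\R^d$ uniformly. View $\R^d$ as a subspace of $\R^{d+1}$, and put $u_0=(0,1)$, $\hat x=(x,1)$ and $z_k=\langle u_k,\hat x\rangle$. With $w_0=u_0/\sqrt2$ and $w_k=(u_{k-1}+u_k)/2$, define for $1\le J\le K$
\[
G_J(x)=\Big((1+\gamma)\|\hat x\|^2-\sum_{k=0}^Je_k^2\Big)^{1/2},\qquad e_k=\big(\langle w_k,\hat x\rangle-\tau\|\hat x\|\big)_+ .
\]
Let $x^\perp$ be the component of $x$ orthogonal to $u_1,\ldots,u_J$, and $\Gamma_J(x)=(\gamma\|\hat x\|^2+\|x^\perp\|^2)^{1/2}$.

\begin{lemma}[Properties of the chain]\label{lem:chain}
(a) $G_J$ is convex, $2$-Lipschitz and $4\sqrt K$-smooth.
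(b) $G_J\geq\Gamma_J$ and $G_J\geq1/(2\sqrt{J+1})$.
(c) Some $x^\circ$ satisfies $\|x^\circ\|^2\le K$ and $G_K(x^\circ)\le\sqrt{2/K}$.
(d) If $|z_k|<\tau\|\hat x\|$ for all $J\le k\le K$, then $G_K=G_J$ near $x$.
\end{lemma}

Because of the square root, a query that is weakly correlated with $u_k$ receives only a weak signal about $u_{k+1}$, however it is rescaled. By Lemma~\ref{lem:block}, that signal cannot be amplified by averaging. Correlations therefore decay geometrically along the chain.

To state this, let $h=\lceil5\log_2K\rceil$, $\mu_0=K^{-3/2}$ and $\beta^2=n/m$. Split the iterations into blocks of length $n$. In block $r$, the \emph{truncated oracle} replies
\begin{equation}\label{eq:trunc}
Y_t=2\nabla G_{rh}(x_t)+\mu_0x_t+\frac\sigma{\sqrt d}(b_{i_t}+Z_t),\qquad Z_t\sim\cN(0,I_d).
\end{equation}

\begin{proposition}[Slow progress along the chain]\label{prop:slow}
Let $1\le m\le d$, $\sigma^2\geq Cm\log d$ and $d\geq Cn^2K^{22}$. Run any algorithm with $md$ bits against the truncated oracle. With probability at least $0.9$, for all $r\le K/h$, every query of block $r$ satisfies $|z_k|<\tau\|\hat x\|$ for all $k\geq rh$.
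\end{proposition}

\begin{theorem}[Lower bound]\label{thm:lower}
Under~\eqref{eq:regime},
\[
T^*(m)\geq c\Big(n+N+\frac n\Lambda\sqrt{\min\Big\{\kappa,\frac N{m\Lambda}\Big\}}\Big).
\]
\end{theorem}

\appendix

\section{Proofs for the Upper Bound (Section~\ref{sec:conv})}\label{app:upper}

We use Lemma~B.1 of~\cite{bm}, which states that under (A2) and (A3), for all $x$,
\begin{equation}\label{eq:B1}
\E_{i,\rho}\|\nabla\f_i(x,\rho)-\nabla f_i(x^*)\|^2\le4L(f(x)-f^*)+2\sigma_p^2 .
\end{equation}
In particular, a sweep at $x$ is unbiased, and its variance is at most $1/n$ times the right-hand side. It takes $O(n\log n)$ iterations in expectation.

\subsection{Proof of Lemma~\ref{lem:dec} (Gaussian decoding)}

The case $g=0$ is exact. Otherwise, let $y=Ag$, $\chi=\|y\|^2/(k\|g\|^2)$ and $r^2=2\|g\|^2/k\le s^2/4$. Then $k\chi$ is chi-squared with $k$ degrees of freedom, so $\Pr(\chi>2)\le2/k$.

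Condition on a value of $y$ with $\chi\le2$. The added noise has variance $s^2-\chi r^2\geq s^2/2$. The restriction of $A$ to the orthogonal complement of $g$ is independent of $y$, and $\|y+y^\perp\|^2/k^2=\chi r^2$. On that complement the output is therefore exactly $\cN(0,s^2I)$. Since $\langle y,y^\perp\rangle=0$, its coordinate along $g$ is independent of the others and has law
\[
\cN\big(\|g\|+rW_k,\ s^2-\chi r^2\big),\qquad W_k=\sqrt{k/2}\,(\chi-1).
\]
A standardized sum of $k$ i.i.d.\ variables with a finite third moment is within $O(k^{-1/2})$ of the standard normal law in Wasserstein-$1$ distance~\cite{ess}. So there is a standard normal $W$ with $\E|W_k-W|\le C/\sqrt k$. The displayed law is within total variation $C(|W_k-W|+|\chi-1|)$ of $\cN(\|g\|+rW,s^2-r^2)$, whose average over $W$ is $\cN(\|g\|,s^2)$. Taking expectations gives the result.\qed

\subsection{Proof of Lemma~\ref{lem:sim} (Simulation of the gas)}

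The order of the second pass is uniform, and independent of the tickets and of the perturbations. Listed in this order, the tickets with their two perturbations are thus i.i.d. Each step sees a fresh ticket, and the leftover tickets are independent of the trajectory.

Under $\pi$, we have $p\sim\cN(0,3\vartheta I)$, and $v\sim\cN(p/3,2\vartheta I/3)$ given $p$. These are the draws made by the algorithm. At the start of an epoch, let $u_0$ and $p_0$ be the values of $u$ and $p$ in the gas. Each coordinate of $(w_l-u_0)_{l\le n}$ is a centered Gaussian vector, independent of $(v,u_0)$ and of the past, with covariance
\[
n\vartheta\Big(I-\frac{\mathbf 1\mathbf 1^\top}{2n}\Big)=\frac{n\vartheta}2\Big(I-\frac{\mathbf 1\mathbf 1^\top}n\Big)+\frac{n\vartheta}2I .
\]
Hence $w_l=u_0+\omega_l+\omega_l'$ for $l\le n$, with $\omega$ as in Algorithm~\ref{alg} and independent $\omega_l'\sim\cN(0,\frac{n\vartheta}2I)$. Each molecule collides at most once in an epoch. A step with a collision therefore maps $v$ to
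\[
\frac{(1-\alpha)v+2\alpha(u_0+\bar\omega)-\big[\eta(1-\alpha)g-2\alpha\bar\omega'\big]}{1+\alpha}.
\]
The $\omega'_l$ of this collision have not been used before. Given $\omega$, the trajectory so far, $g$ and $j$, we thus have $2\alpha\bar\omega'\sim\cN(0,2\alpha\vartheta I)$. This is the ideal form of~\eqref{eq:vupdate}.

Finally, collisions conserve $p$. The momentum used in a refresh is then $p_0-\eta\sum g+\zeta$, where the sum runs over the steps of the epoch. This equals $p_0-\eta\Sigma$ plus the Gaussian term, with $\zeta$ accounting for the leftover tickets.\qed

\subsection{Proof of Proposition~\ref{prop:run} (Contraction of one run)}

By strong convexity, $f(x)-f^*\le F(x)+\|e\|\sqrt{2(f(x)-f^*)/\mu}$, and the same holds with $f-f^*$ and $F$ exchanged. Hence
\begin{equation}\label{eq:compare}
\big|\sqrt{F(x)}-\sqrt{f(x)-f^*}\big|\le\|e\|\sqrt{2/\mu}\le0.1\sqrt D .
\end{equation}
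We also have $\|\bar g\|^2\le CLD$ and $\sigma_p^2\le\mu ND$. With~\eqref{eq:B1}, this gives
\begin{equation}\label{eq:moments}
\E[\|g\|^2\mid x]\le C\mu N(F(x)+D),\qquad\E\|\zeta\|^2\le d\vartheta/H+Cn\eta^2\mu ND .
\end{equation}
By induction, all second moments are finite. Let $\bar E=\max_{0\le t\le H}\E E_t$.

\subparagraph{Number of refreshes.}
The values of $j$ in a completed epoch add up to more than $n$. Moreover, $\E[j\mid g]=1+8n\eta^2\|g\|^2/(k\vartheta)$. By~\eqref{eq:moments} and~\eqref{eq:params},
\begin{equation}\label{eq:Q}
\E Q\le\frac Hn+\frac{CN(\bar E+D)}{Hk\vartheta}\le\frac Hn\Big(2+\frac{\bar E}D\Big).
\end{equation}

\subparagraph{Recursion on $\Phi_t$.}
Up to a constant, $\Phi_t$ equals $\E\mathcal H(X_t)$ minus $\vartheta$ times the differential entropy of $X_t$. Initially only $x$ is out of equilibrium. We have $\E F(x_0)\le F(x_{\rm in})+d\vartheta/2$ and $\int e^{-F/\vartheta}\le(2\pi\vartheta/\mu)^{d/2}$, so that
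\[
\Phi_0\le F(x_{\rm in})+\tfrac12d\vartheta\log\kappa .
\]

Part~1 of a step adds independent noise to $x$ and then applies two shears: $x\leftarrow x+\eta v$, and $v\leftarrow v-\eta g(x)$. Given the ticket and its perturbations, both preserve volume. The entropy therefore does not decrease. The noise raises $\E F$ by at most $d\vartheta/(2H)$. By convexity, the first shear raises $F$ by at most $\eta\langle\nabla F(x_t),v\rangle$. The second changes the kinetic energy by $-\eta\langle g,v\rangle+\eta^2\|g\|^2/2$. The inner products cancel in expectation, so the free energy grows by at most $d\vartheta/(2H)+\eta^2\E\|g\|^2/2$.

Now let $X$ be the state after part~1. Let $\lambda$ record the next operation: the pair $(J,j)$ for a collision, or the number of leftover tickets for a refresh. It takes at most $(n+1)^2$ values, hence
\[
\E_\lambda\KL(\mathrm{law}(X\mid\lambda)\,\|\,\pi)=\KL(\mathrm{law}(X)\,\|\,\pi)+I(X;\lambda)\le\KL(\mathrm{law}(X)\,\|\,\pi)+2\log(n+1).
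\]
Condition on $\lambda$. A collision is a linear involution that preserves $\mathcal H$, so it preserves $\pi$ and the divergence. In a refresh, $\zeta$ is centered and independent of $X$, so adding it raises the free energy by at most $\E\|\zeta\|^2/2$. Redrawing the velocities preserves $\pi$ and cannot raise the divergence. We then remove the conditioning by convexity of the divergence.

We sum over the steps and use $H\le d$, \eqref{eq:moments} and~\eqref{eq:Q}. For all $t\le H$,
\begin{equation}\label{eq:Phi}
\Phi_t\le F(x_{\rm in})+Cd\vartheta\Lambda+C\eta^2\mu N\big(H(\bar E+D)+nD\,\E Q\big)\le F(x_{\rm in})+Cd\vartheta\Lambda+\frac{CN}H(\bar E+D).
\end{equation}

\subparagraph{Bound on the energy.}
Under $\pi$, the vector $(x,v,u)\in\R^{3d}$ has density proportional to $e^{-E/\vartheta}$. The function $E$ is convex with minimum $0$. A dilation about its minimizer gives $\int e^{-E/(20\vartheta)}\le20^{3d}\int e^{-E/\vartheta}$. By the Donsker--Varadhan inequality,
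\[
0.95\,\E E_t\le\Phi_t+\vartheta\log\E_\pi e^{0.95E/\vartheta}\le\Phi_t+9d\vartheta .
\]
With~\eqref{eq:Phi} and~\eqref{eq:params}, we obtain $0.95\bar E\le F(x_{\rm in})+\frac\delta2D+\frac\delta2(\bar E+D)$. Thus
\begin{equation}\label{eq:Ebar}
0.9\,\bar E\le F(x_{\rm in})+\delta D .
\end{equation}
Together with~\eqref{eq:Q}, this proves the bound on $\E Q$.

\subparagraph{Virial inequality.}
Let $x_F$ minimize $F$, and let $V=\langle x-x_F,p\rangle$. We have $\langle v,p\rangle\le3(E-F)$ and $\|p\|^2\le6(E-F)$. The latter implies $|V|\le2E/\sqrt\mu$. Apart from the centered noise $\zeta$, a step changes $p$ by $-\eta g$. Hence
\[
\E[V_t-V_{t-1}]=\eta\,\E\big[\langle v_{t-1},p_{t-1}\rangle-\langle x_t-x_F,\nabla F(x_t)\rangle\big]\le\eta\big(3\bar E-3\E F(x_{t-1})-\E F(x_t)\big).
\]
Summing over $t\le H$ gives $4\sum_{t=1}^{H-1}\E F(x_t)\le3H\bar E+4\bar E/(\eta\sqrt\mu)=3.1H\bar E$. Since $H\geq32$, the average of the $\E F(x_t)$ is at most $0.8\bar E$. We conclude with~\eqref{eq:Ebar}.\qed

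\subsection{Proof of Theorem~\ref{thm:upper} (Upper bound)}

We may assume $m\le d$, since more memory does not change the claimed bounds. Let $k$ be the largest even integer below $md/(C_1n\Lambda)$, where $C_1$ is a large constant. For $C_0$ large, \eqref{eq:regime} gives $k\geq d/n$ and $H\le d$. Moreover, $H=\tilde O(N+n\sqrt{N/m})$.

\subparagraph{The ideal algorithm.}
Consider a stage with $f(\tilde x)-f^*\le D$. By~\eqref{eq:B1} and Markov's inequality, $\|e\|^2\le\mu D/200$ with probability at least $1-\delta$. Then $F(\tilde x)\le1.21D$ by~\eqref{eq:compare}. By Lemma~\ref{lem:sim} and Proposition~\ref{prop:run}, the output of the last run satisfies $\E F\le9\delta D$. With probability at least $1-36\delta$ it has $F\le D/4$, and then $f-f^*\le D/2$ by~\eqref{eq:compare}.

There are $\lceil\log_2B\rceil\le2\Lambda$ stages, so all these events hold with probability at least $0.95$. Up to the first failure, each run has $O(1+H/n)$ epochs in expectation. Given that it starts, an epoch costs $O(n\log^2n)$ iterations in expectation. The sweeps cost $\tilde O(n+N)$. By Markov's inequality, stopping after $\tilde O(n+H)$ iterations adds at most $0.05$ to the failure probability.

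\subparagraph{Decoding.}
In a step, $\|A'g\|^2\geq k\|g\|^2/2$ with probability at least $1-8/k$. In that case the choice of $j$ gives $2\alpha\vartheta/\eta^2\geq8\|g\|^2/k$. The matrix $A$ is independent of the past trajectory and of $(g,j)$, and it affects the trajectory only through $\hat g$. By Lemma~\ref{lem:dec}, the decoder can be coupled with the ideal draw, except with probability $C/\sqrt k$. There are $O(\Lambda^2H)$ steps, so by~\eqref{eq:regime} the total loss is at most $0.05$.

\subparagraph{Finite precision.}
Rescale so that $\mu=\epsilon=1$. Then $L,\eta,\vartheta,H$ and $k$ lie in $[e^{-C\Lambda},e^{C\Lambda}]$. Up to the first failure, every number stored by the ideal algorithm, and every entry of $A$, $A'$ and $\omega$, has second moment at most $e^{C\Lambda}$. This follows from (A4), \eqref{eq:B1} and~\eqref{eq:Ebar}. With probability $0.95$, none of them exceeds $e^{C_2\Lambda}$, for a constant $C_2$.

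We round the stored numbers to multiples of $e^{-C_3\Lambda}$, and abort if one exceeds $2e^{C_2\Lambda}$. Each new value of $x$, $v$ or $p_0$ is a Gaussian draw with variance at least $e^{-C\Lambda}$. We store it as a rounded mean, a rounded standard deviation, and the tape address of its noise. The drawn vector can then be recovered, and queried, exactly.

Run this version and the exact one with the same samples, tickets and vectors $\omega$. As long as their draws agree, they receive the same replies. Their sums and sketches then differ by at most $e^{(C-C_3)\Lambda}$, where $C$ does not depend on $C_3$. The same bound holds for the total variation distance between their next Gaussian draws. Thanks to $U$, it also holds for their next values of $j$. For $C_3$ large, the two versions can be coupled to agree throughout with probability $0.95$.

The total failure probability is at most $1/4$. The memory is $O((nk+d)\Lambda)$ bits, which is at most $md$ when $C_1$ and $C_0$ are large. This proves the first bound.

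\subparagraph{The batch method.}
The second bound is a standard mini-batch argument, in the spirit of~\cite{nest,ws21}. Let $\alpha=\kappa^{-1/2}$ and start from $x=z=0$. Iterate
\[
y=\frac{x+\alpha z}{1+\alpha},\qquad x^+=y-\frac gL,\qquad z^+=(1-\alpha)z+\alpha y-\frac\alpha\mu g,
\]
where $g$ averages $\lceil CN\alpha/n\rceil$ sweeps at $y$. Let $\Psi=f(x)-f^*+\frac\mu2\|z-x^*\|^2$. If $g=\nabla f(y)$, then $f(x^+)\le f(y)-\|g\|^2/(2L)$. Expanding the square in $\Psi^+$ and using $\alpha(z-y)=y-x$ gives
\[
\Psi^+\le f(y)-f^*+(1-\alpha)\Big[\langle g,x-y\rangle+\frac\mu2\|z-x^*\|^2\Big]+\alpha\Big[\langle g,x^*-y\rangle+\frac\mu2\|y-x^*\|^2\Big]\le(1-\alpha)\Psi .
\]
By smoothness, a centered error in $g$ adds at most its variance divided by $L$. Also, $f(y)-f^*\le2(f(x)-f^*)+L\|y-x\|^2\le6\Psi$. Hence~\eqref{eq:B1} gives $\E\Psi^+\le(1-\alpha/2)\Psi+\alpha\epsilon/100$. Unbiased random rounding to a grid of mesh $e^{-C_3\Lambda}$ adds at most another $\alpha\epsilon/100$. After $O(\sqrt\kappa\Lambda)$ updates we have $\E\Psi\le\epsilon/20$, at an expected cost of $\tilde O(N+n\sqrt\kappa)$ iterations. Markov's inequality bounds the error, the time and the stored numbers as before. The memory is $O(d\Lambda)$ bits.\qed

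\section{Proofs for the Lower Bound (Section~\ref{sec:lower})}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:block} (Information in $n$ samples)}

We rewrite the sum so that its martingale structure comes from the indices rather than from the Gaussian vectors.

\subparagraph{Preliminaries.}
Let $q=\lceil8\log S\rceil$, and let $\nu$ be the largest number of occurrences of an index. Then $\E e^\nu\le ne^{e-1}$, so $\|\nu\|_{L^q}\le C\log S$ and $\Pr(\nu>q)\le CS^{-7}$. If $X$ is a maximum of $2^S$ chi-squared variables with at most $n$ degrees of freedom, then $\E e^{X/4}\le2^{S+n/2}$, so
\begin{equation}\label{eq:maxchi}
\|X\|_{L^q}\le CS .
\end{equation}
Finally, for any $X\geq0$, splitting according to whether $X\le e\|X\|_{L^q}$ gives
\begin{equation}\label{eq:split}
\E[a^{*2}X]\le e\|X\|_{L^q}\big(\E a^{*2}+S^{-6}\big).
\end{equation}

\subparagraph{Summation by parts.}
Let $\Delta_{t,i}=\mathbf 1\{i_t=i\}-1/n$ and $W_{t,i}=\sum_{s\le t}\mathbf 1\{i_s=i\}Z_s$. Set $y_{0,i}=0$ and
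\[
\lambda_{t,i}=\frac{a_{t,i}-y_{t-1,i}}{1-1/n},\qquad y_{t,i}=y_{t-1,i}+\lambda_{t,i}\Delta_{t,i}.
\]
If $i_t=i$, then $y_{t,i}=a_{t,i}$. Otherwise, $|y_{t,i}|+a^*\le\frac n{n-1}(|y_{t-1,i}|+a^*)$. Hence $|y_{t,i}|+a^*\le8a^*$ and $|\lambda_{t,i}|\le16a^*$. Summation by parts gives
\begin{equation}\label{eq:parts}
\sum_ta_{t,i_t}Z_t=\sum_iy_{n,i}W_{n,i}-\sum_{t,i}\lambda_{t,i}\Delta_{t,i}W_{t-1,i}.
\end{equation}

\subparagraph{The second sum.}
Let $\mathcal F_t$ be generated by $b$, $M_0$ and $(i_s,Z_s)_{s\le t}$. Put
\[
v_{t,i}=\E[\phi\mid\mathcal F_{t-1},i_t=i]-\E[\phi\mid\mathcal F_{t-1}].
\]
Given $b$, the states form a Markov chain, so $v_{t,i}$ is a function of $(b,M_{t-1})$. By orthogonality of martingale increments, $\frac1n\sum_{t,i}\E\|v_{t,i}\|^2\le\E\|\phi\|^2$. Let $X_t=\sum_i\langle v_{t,i}/\|v_{t,i}\|,W_{t-1,i}\rangle^2$, omitting the terms with $v_{t,i}=0$. Since $\E[\phi\,\Delta_{t,i}\mid\mathcal F_{t-1}]=v_{t,i}/n$, the second sum in~\eqref{eq:parts} contributes
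\[
\Big|\frac1n\sum_{t,i}\E\,\lambda_{t,i}\langle v_{t,i},W_{t-1,i}\rangle\Big|\le16\|\phi\|_{L^2}\Big(\frac1n\sum_t\E[a^{*2}X_t]\Big)^{1/2}.
\]
Given $b$ and the indices, the $W_{t-1,i}$ are independent centered Gaussian vectors with covariance at most $\nu I$. Maximizing over the $2^S$ values of $M_{t-1}$ and using~\eqref{eq:maxchi}, we get $\|X_t\|_{L^q}\le CS\log S$. By~\eqref{eq:split}, this contribution satisfies the claimed bound.

\subparagraph{The first sum.}
The event $\nu>q$ contributes at most $8S^2n\sqrt d\,\Pr(\nu>q)\le C$. For the rest, draw in advance a sequence $Z_{i,1},Z_{i,2},\ldots$ for each index, to be used at its successive occurrences. Define
\[
\mathcal Y=(b_i+Z_{i,l})_{i\le n,\,l\le q},\qquad\bar W_i=\sum_{l\le q}Z_{i,l},\qquad\xi_i=\E[\bar W_i\mid\mathcal Y,M_0].
\]
On the event $\nu\le q$, we may replace $W_{n,i}$ by $\bar W_i$ inside the expectation, because the unused vectors are centered and independent of the run. On this event, $\phi$ and $y_{n,i}$ are functions of $\mathcal Y$, $M_0$ and the indices. The indices are independent of $(\bar W,\mathcal Y,M_0)$, so we may further replace $\bar W_i$ by $\xi_i$.

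Given $b$, $M_0$ and all the $Z_{i,l}$, the vector $\sum_iy_{n,i}\xi_i=\sum_t\sum_i\lambda_{t,i}\Delta_{t,i}\xi_i$ is a sum of martingale differences. Writing $\xi=(\xi_i)_i\in\R^{nd}$, we obtain
\[
\E\Big\|\sum_iy_{n,i}\xi_i\Big\|^2\le\frac1n\sum_{t,i}\E\,\lambda_{t,i}^2\|\xi_i\|^2\le256\,\E[a^{*2}\|\xi\|^2].
\]
By the Cauchy--Schwarz inequality and~\eqref{eq:split}, it remains to show that $\|\xi\|^2$ has $L^q$ norm at most $CS\log S$.

Write $\bar W=\xi^0+W'$ with $\xi^0=\E[\bar W\mid\mathcal Y]$. Both terms are centered Gaussian with covariance at most $qI$, and $W'$ is independent of $\mathcal Y$. The covariance of $b$ has eigenvalue $0$ with multiplicity $d$, and eigenvalue $\beta^2$ otherwise. The corresponding eigenvalues for $\xi^0$ are $q$ and $(\beta^2+1/q)^{-1}$. Thus $\E\|\xi^0\|^2\le dq+S$, and Gaussian concentration bounds the $L^q$ norm of $\|\xi^0\|^2$ by $CSq$. If $\hat\xi(\mathcal Y,M_0)$ is a unit vector along $\xi-\xi^0=\E[W'\mid\mathcal Y,M_0]$, then
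\[
\|\xi-\xi^0\|^2\le\E\Big[\max_M\langle\hat\xi(\mathcal Y,M),W'\rangle^2\,\Big|\,\mathcal Y,M_0\Big].
\]
By~\eqref{eq:maxchi}, this also has $L^q$ norm at most $CSq$.\qed

\subsection{Proof of Lemma~\ref{lem:chain} (Properties of the chain)}

For any vector of $\R^{d+1}$ with coordinates $z_k$ along the $u_k$, we have
\begin{equation}\label{eq:ident}
\tfrac12z_0^2+\tfrac14\sum_{k=1}^J(z_{k-1}+z_k)^2=\sum_{k=0}^Jz_k^2-\tfrac14\sum_{k=1}^J(z_{k-1}-z_k)^2-\tfrac12z_J^2 .
\end{equation}
In particular, $\sum_{k\le J}w_kw_k^\top\preceq I$.

(a) Regard $G_J^2$ as a function $Q$ of $\hat x\in\R^{d+1}$. It is positively homogeneous of degree $2$ and has a Lipschitz gradient. Almost everywhere,
\[
\tfrac12\nabla^2Q=(1+\gamma)I-\sum_{k:\,e_k>0}\nabla e_k\nabla e_k^\top+\tau\sum_ke_k\nabla^2\|\hat x\|,\qquad\nabla e_k=w_k-\tau\frac{\hat x}{\|\hat x\|}.
\]
The first sum is at most $(1+\tau\sqrt{K+1})^2I\preceq(1+\gamma)I$. The last term lies between $0$ and $\tau(K+1)I$. Hence $0\preceq\nabla^2Q\preceq3I$. The square root of a nonnegative, convex, $2$-homogeneous function is sublinear. So $G_J$ is convex and $\sqrt{1+\gamma}$-Lipschitz. Its Hessian is at most $3I/(2G_J)$, which is at most $4\sqrt KI$ by~(b).

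(b) We have $e_k^2\le\langle w_k,\hat x\rangle^2$. By~\eqref{eq:ident}, $G_J^2\geq\Gamma_J^2+\frac14\sum_{k=1}^J(z_{k-1}-z_k)^2+\frac14z_J^2$. Since $z_0=1$, the last two terms add up to at least $1/(4(J+1))$.

(c) Take $x^\circ=\sum_{k=1}^K(1-k/K)u_k$, so that $\|\hat x^\circ\|^2\le K$. Using $(a-b)_+^2\geq a^2-2ab$ for $a,b\geq0$, we get $G_K(x^\circ)^2\le\gamma K+\frac1{4K}+2\tau\sqrt K(K+1)\le2/K$.

(d) Near such a point, $e_k=0$ for all $k>J$.\qed

\subsection{Proof of Proposition~\ref{prop:slow} (Slow progress along the chain)}

We fix the tape, so that the algorithm is deterministic. Consider block $r$, put $J=rh$, and number its iterations $1,\ldots,n$. Let $M_t$ be the states, and let $x_{t,i}$ be the query made from $M_{t-1}$ if the index is $i$. For $0\le k\le J$, define
\[
\theta_k(x)=\frac{z_k}{\Gamma_J(x)},\qquad q_k=\E\max_{t,i}\theta_k(x_{t,i})^2,\qquad\hat q_k=\max_{k\le l\le J}q_l .
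\]
Note that $|\theta_k|\le K$. We will prove that
\begin{equation}\label{eq:rec}
q_k\le\tfrac14\hat q_{k-1}+CK^4n/\sqrt d\qquad\text{for }J-h<k\le J .
\end{equation}

Fix such a $k$. Earlier blocks involve only $u_1,\ldots,u_{J-h}$. Given $b$, $M_0$ and the other $u_l$ with $l\le J$, the vector $u=u_k$ is thus uniform on the unit sphere of a subspace of dimension $d'=d-J+1$. Derivatives in $u$ are taken on this sphere.

\subparagraph{Selecting the best query.}
Let $R_{t,i}=\theta_k(x_{t,i})^2+Z'_{t,i}/\sqrt d$, with independent standard normal $Z'_{t,i}$. Let $x^\star$ be the point $x_{t,i}$ with the largest $R_{t,i}$. Since $\E\max|Z'_{t,i}|\le n$, we have $\E\theta_k(x^\star)^2\geq q_k-2n/\sqrt d$. Given $M_0$, all the $x_{t,i}$ and $x^\star$ are functions of the data $(i_t,Y_t,R_{t,i})_{t,i}$.

\subparagraph{Integration by parts.}
For fixed $x$, the function $z_k=\langle u,x\rangle$ has gradient $x^\perp$ and Laplacian $-(d'-1)z_k$. Also, $\Gamma_J^2+z_k^2$ does not depend on $u$. The tangent field $\phi_x=z_kx^\perp/\Gamma_J^2$ therefore satisfies $\|\phi_x\|\le|\theta_k|$ and
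\[
\operatorname{div}\phi_x=\frac{\|x^\perp\|^2}{\Gamma_J^2}(1+2\theta_k^2)-(d'-1)\theta_k^2\le1-(d'-3)\theta_k^2 .
\]
The likelihood of the data is a product of Gaussian densities, and it is Lipschitz in $u$. Let $s$ be the gradient of its logarithm, and $\phi=\phi_{x^\star}$. For each value of the data, we apply the divergence theorem to $\phi$ times the likelihood. Integrating over the data gives
\begin{equation}\label{eq:ibp}
(d'-3)\,\E\theta_k(x^\star)^2\le1+\E\langle\phi,s\rangle .
\end{equation}

\subparagraph{The score.}
Let $w_l'$ be the projection of $w_l$ on $\R^d$. Then
\[
\nabla G_J(x)=\frac1{G_J}\Big[(1+\gamma)x-\sum_{l=0}^Je_l\Big(w_l'-\tau\frac x{\|\hat x\|}\Big)\Big].
\]
The vector $u$ appears explicitly, with coefficient $a(x)=-(e_k+e_{k+1})/(2G_J)$, where $e_{k+1}$ is omitted if $k=J$. By Lemma~\ref{lem:chain}(b), $|a|$ is at most the largest $|\theta_l|$ with $|l-k|\le1$ and $l\le J$.

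The vector $u$ also appears through $z_k$. The derivative of the bracket in $z_k$ has norm at most $1$, and $|\partial G_J/\partial z_k|\le\|\hat x\|/G_J\le K$. Moreover, $\|\nabla G_J\|\le2$ and $\|x^\perp\|\le G_J$. The differential of $\nabla G_J(x)$ in $u$ is thus $a(x)$ times the identity, plus a map of rank one and norm at most $3K$. Similarly, the gradient of $\theta_k^2$ in $u$ has norm at most $2K(1+K^2)$.

Set $a_{t,i}=a(x_{t,i})$. From~\eqref{eq:trunc}, and since $\phi$ is tangent,
\[
\langle\phi,s\rangle=\frac{2\sqrt d}\sigma\Big\langle\phi,\sum_ta_{t,i_t}Z_t\Big\rangle+\langle\phi,s'\rangle .
\]
Here $s'$ collects the rank-one terms and the terms due to the $R_{t,i}$. They are martingale differences, so $\|s'\|_{L^2}\le CK^3n\sqrt d$ and $\E\langle\phi,s'\rangle\le CK^4n\sqrt d$.

\subparagraph{Using the memory bound.}
Condition on all the $u_l$ and $Z'_{t,i}$. Enlarge the state with the triple $(t,i,M_{t-1})$ that has the largest $R_{t,i}$ so far. The enlarged state has at most $5md$ bits, it is updated from $i_t$ and $b_{i_t}+Z_t$, and its last value determines $\phi$. Lemma~\ref{lem:block} therefore applies with $5md$ in place of $S$. We remove the conditioning by the Cauchy--Schwarz inequality, using $\E\|\phi\|^2\le\hat q_{k-1}$ and $\E a^{*2}\le3\hat q_{k-1}$. Since $d'-3\geq d/2$, inequality~\eqref{eq:ibp} becomes
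\[
q_k\le\frac{C\sqrt{m\log d}}\sigma\,\hat q_{k-1}+\frac{CK^4n}{\sqrt d}.
\]
The assumption on $\sigma$ gives~\eqref{eq:rec}.

\subparagraph{Conclusion.}
Since $\hat q_k$ is non-increasing, \eqref{eq:rec} also holds with $\hat q_k$ on the left. Hence $q_J\le4^{-h}K^2+CK^4n/\sqrt d$. We have $\Gamma_J^2\le2\|\hat x\|^2$, so some query of the block has $|z_J|\geq\tau\|\hat x\|$ with probability at most $2K^6q_J$.

For $k>J$, the vector $u_k$ is independent of the queries of the block given $u_1,\ldots,u_J$. By Chebyshev's inequality, a given query has $|z_k|\geq\tau\|\hat x\|$ with probability at most $2K^6/d$. There are at most $K$ blocks and $4^{-h}\le K^{-10}$. The total failure probability is at most $2/K+CK^{11}n/\sqrt d+2nK^8/d\le0.1$.\qed

\subsection{Proof of Theorem~\ref{thm:lower} (Lower bound)}

\subparagraph{The terms $n$ and $N$.}
These follow from classical two-point arguments and hold for any memory. Let $R=2\sqrt{\epsilon/\mu}$, and let $x^1$ be the first coordinate of $x$. Consider three pairs of problems, in which $\f_i(x,\rho)$ equals
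\begin{itemize}
\item $\frac\mu2\|x\|^2\mp n\mu R\,x^1\mathbf 1\{i=1\}$;
\item $\frac\mu2(\|x\|^2-(x^1)^2)+\frac{\rho L}2(x^1\mp R)^2$, where $\rho$ is Bernoulli with mean $1/\kappa$;
\item $\frac\mu2\|x\|^2-\rho x^1$, where $\rho\sim\cN(\pm\mu R,\sigma_p^2)$.
\end{itemize}
All satisfy (A1)--(A4). The two problems of a pair have disjoint sets of $\epsilon$-optimal points, so the laws of the output must be at total variation distance at least $1/3$. After $T$ iterations, this distance is at most $T/n$, $T/\kappa$ and $2\sqrt{T\mu\epsilon}/\sigma_p$ respectively, the last by Pinsker's inequality. Hence $T^*(m)\geq c(n+N)$.

\subparagraph{Choice of parameters.}
Let $\sigma^2=Cm\Lambda$ and $K=\lfloor c\sqrt{\min\{\kappa,N/\sigma^2\}}\rfloor$. If $K$ is below a large constant, the remaining term of the theorem is $O(n)$ and we are done. Otherwise, \eqref{eq:regime} implies the assumptions of Proposition~\ref{prop:slow}, and $P=\lfloor K/(1000h)\rfloor$ is at least $cK/\Lambda$. We show that fewer than $Pn$ iterations do not suffice.

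Rescaling $x$ and $f$ leaves $\kappa$, $N$ and $B$ unchanged. We may thus assume $\mu=\mu_0=K^{-3/2}$ and $\epsilon=K^{-1/2}$. Write $G=G_K$ and $\tilde b_i=\sigma b_i/\sqrt d$, and let $\rho\sim\cN(0,\sigma^2I/d)$. By Lemma~\ref{lem:chain}(c), the minimum of $G+\frac\mu2\|\cdot\|^2$ is at most $2\epsilon$.

\subparagraph{Case $\sigma_p^2/(\mu\epsilon)\geq\kappa$.}
Take
\[
\f_i(x,\rho)=2G(x)+\frac\mu2\|x\|^2+\langle\tilde b_i+\rho,x\rangle .
\]
This function is $\mu$-strongly convex, with smoothness at most $CK^2\mu\le L$. The perturbation variance is $\sigma^2=\sigma^2K^2\mu\epsilon\le\sigma_p^2$. We also have $f\geq G$ and $f^*\le4\epsilon$.

\subparagraph{Case $\sigma_p^2/(\mu\epsilon)<\kappa$.}
We switch off the noise at the optimum. Let $x^*$ minimize $G+\frac\mu2\|\cdot\|^2$, so that $G(x^*)\le2\epsilon$ and $\|x^*\|^2\le4K$. Let $\bar\rho=\rho$ if $\|\rho\|\le2\sigma$ and $|\langle\rho,x^*\rangle|\le\epsilon$, and let $\bar\rho=0$ otherwise. By symmetry, $\bar\rho$ is centered. Let $\psi(t)=t$ for $t\le3\epsilon$, let $\psi'$ grow linearly from $1$ to $2$ on $[3\epsilon,4\epsilon]$, and let $\psi'=2$ afterwards. Take
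\[
\f_i(x,\rho)=\psi\big(G(x)+\langle\bar\rho,x\rangle\big)+\frac\mu2\|x\|^2+\langle\tilde b_i-\bar\rho,x\rangle .
\]
This function is $\mu$-strongly convex. Its smoothness is at most $8\sqrt K+(2+2\sigma)^2/\epsilon+\mu\le C\sigma^2K^2\mu\le L$. Its gradient at $x^*$ is exactly $\tilde b_i$. Hence $x^*$ minimizes $f$ and the perturbation variance there is zero. Again $f\geq G$ and $f^*\le4\epsilon$.

Suppose that $G(x)\geq10\epsilon$, $\bar\rho=\rho$ and $|\langle\rho,x\rangle|\le\|\hat x\|/(2K)$. By Lemma~\ref{lem:chain}(b), the argument of $\psi$ is then at least $G(x)/2\geq5\epsilon$, so the gradient at $x$ is the same as in the first case. For any query, the two conditions on the fresh $\rho$ fail with probability at most $CK^2\sigma^2/d$, by Chebyshev's inequality. By~\eqref{eq:regime}, this adds up to at most $0.05$ over $Pn$ iterations.

\subparagraph{Conclusion.}
In both cases, $f(0)-f^*\le4\le B\epsilon$. The expectation of $\sigtot^2$ over $b$ is at most $(1+n/m)\sigma^2\le2nN\mu\epsilon$. The random problem therefore satisfies (A1)--(A4) with probability at least $0.95$.

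Consider an algorithm with fewer than $Pn$ iterations, and treat its output as one more query. Run it against the truncated oracle, and put $\rho_t=\sigma Z_t/\sqrt d$. On the event of Proposition~\ref{prop:slow}, Lemma~\ref{lem:chain} shows that every query of a block $r\le P$ satisfies
\[
\nabla G(x_t)=\nabla G_{rh}(x_t),\qquad G(x_t)=G_{rh}(x_t)\geq\frac1{2\sqrt{rh+1}}\geq10\epsilon .
\]
With probability at least $0.85$, all truncated replies thus equal the true replies, and the two runs coincide. The output then has $f(x)-f^*\geq6\epsilon$. But an algorithm that meets the definition of $T^*(m)$ succeeds on the random problem with probability at least $0.95\cdot2/3$. Hence $T^*(m)\geq Pn$, which completes the proof.\qed

\end{document}
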